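# Exponential Bellman Equation and the Curse of Dimensionality in Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) under the entropic risk measure when the optimal value and action-value functions are linear in $d$ known features, with coefficients of norm at most $B$. For a risk-neutral agent this problem has polynomial sample complexity. In tabular problems of horizon $H$, a risk parameter $\beta$ costs a factor of about $e^{|\beta|H}$. We show that these two facts do not combine. For large enough $d$ and $H$, the minimax number of episodes is $d^{\Theta(\kappa)}$, where $\kappa\ge|\beta|B$ is the degree at which the exponential Bellman equation can be truncated. In particular, $\exp(d^{\Omega(1)})$ episodes can be necessary with two actions, returns in $[0,1]$ and $|\beta|=H^{-2}$. If the agent may reset to visited states, the cost falls to $e^{O(|\beta|H)}$ times a polynomial. Finally, we prove that a smooth utility admits polynomial online learning in this model if and only if it is a polynomial.

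## 1 Introduction

An agent facing costly failures cares about more than its average return. A classical criterion for such an agent is the entropic risk of the return $R$,

$$V^\pi=\frac1\beta\log \mathbb E_\pi\big[e^{\beta R}\big].$$

The agent is risk-averse for $\beta<0$ and risk-seeking for $\beta>0$. The basic statistical question is how much harder this criterion is to learn than the mean.

For tabular MDPs, Fei et al. [6] proved regret bounds containing a factor exponential in $|\beta|H^2$. Fei, Yang, Chen and Wang [7] removed this factor using the exponential Bellman equation. Essakine and Vernade [5] then showed that the number of episodes needed for an $\epsilon$-optimal policy is, informally,

$$e^{|\beta|H}\cdot\mathrm{poly}(S,A,H)/\epsilon^2,$$

and that the exponential factor is necessary. Known bounds with function approximation [3, 8, 19] also multiply a polynomial by a factor determined by the risk measure and the horizon. They rely on assumptions about the transitions or on closure under a Bellman operator.

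Risk-neutral RL needs neither assumption. Du et al. [4] showed that linearity of $Q^*$ and $V^*$ is enough for polynomial sample complexity. This model is also natural for the entropic risk. For example, in linear-exponential-quadratic-Gaussian control [10] the values are linear in quadratic features, while their exponentials are not. One would therefore expect a bound of the form $e^{O(|\beta|H)}\mathrm{poly}(d,H,1/\epsilon)$.

In this paper we prove that no such bound exists, even with $e^{O(|\beta|H^2)}$ as the prefactor. The risk parameter enters the exponent of the dimension. Our contributions are as follows.

1. We determine the minimax online sample complexity, for large $d$ and $H$, up to a constant factor in the exponent. It is $d^{\Theta(\kappa)}$, with $\kappa$ defined in (3). This holds for both signs of $\beta$ and already for two actions.
2. We show that resets reduce the complexity to $e^{O(|\beta|H)}$ times a polynomial. Risk sensitivity thus separates online learning from learning with a simulator, in a model where both are easy at $\beta=0$.
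3. We characterize the smooth utilities that admit polynomial online learning. As a by-product, risk-neutral RL with logistic $Q^*$ and $V^*$ is not polynomially learnable.

## 2 Related works

The entropic criterion for MDPs goes back to Howard and Matheson [9]. Its multiplicative Bellman equation was used for Q-learning in [2] and for regret analysis in [7]. With function approximation, [8] treats structured classes of transition kernels, [19] treats offline linear MDPs, and [3] treats model classes and distributionally complete classes.

Exponential lower bounds are known in risk-neutral RL when only $Q^*$ is linear [15, 16]. They are also known when $Q^*$ and $V^*$ are linear only on reachable states and the number of actions grows [17]. Those instances necessarily violate our assumption, under which the risk-neutral problem is easy. We borrow two devices from this literature. One is repeated guessing of a hidden vertex of the hypercube [12, 17]. The other is random termination, which hides late states from an online learner [15]. The main new ingredient is a lottery that exploits the nonlinearity of the utility. A separation between online access and resets was previously obtained under a gap assumption [13, 15].

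Our online algorithm adapts the optimistic elimination of [4, 11] to the exponential Bellman equation, and its analysis uses the elliptical potential argument of [4]. Our algorithm with resets uses barycentric spanners [1] and restarts as in [18].

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants. For $x,y\in\{\pm1\}^n$, $x\circ y$ is the entrywise product and $\mathrm{dist}(x,y)$ is the Hamming distance. A *character* is a function $x\mapsto\prod_{i\in I}x_i$ with $I\subseteq[n]$.

## 3 Problem background

### 3.1 Episodic and finite-horizon MDP

An MDP has finite state sets $\mathcal S_1,\dots,\mathcal S_H$, a fixed initial state $s_1$, $A\ge2$ actions, transition kernels $P_h$, and deterministic rewards $r_h(s,a)\in[0,1]$. A policy assigns an action to each state.

An *online* learner selects a policy in each episode, possibly at random, and observes a trajectory from $s_1$. A learner *with resets* may also sample a transition from any state it has already visited, under any action.

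### 3.2 Risk-sensitive RL

Let $u(x)=(e^{\beta x}-1)/\beta$, with $u(x)=x$ when $\beta=0$. The value of a policy is

$$V_h^\pi(s)=u^{-1}\Big(\mathbb E_\pi\Big[u\Big(\sum_{i=h}^Hr_i(s_i,a_i)\Big)\,\Big|\,s_h=s\Big]\Big).\tag{1}$$

The function $Q_h^\pi$ is defined in the same way with the first action fixed. The optimal values satisfy $V_h^*=\max_aQ_h^*(\cdot,a)$ and $V_{H+1}^*=0$. The suboptimality of $\pi$ is $V_1^*(s_1)-V_1^\pi(s_1)$, and $\mathrm{Regret}(K)$ is its sum over $K$ episodes.

**Exponential Bellman equation.** We use the equation of [2, 7] in the following form. For every real $R$,

$$u\big(R+Q_h^*(s,a)\big)=\mathbb E_{s'\sim P_h(\cdot|s,a)}\,u\big(R+r_h(s,a)+V_{h+1}^*(s')\big).\tag{2}$$

**Linear values.** The next assumption is the linear $Q^*/V^*$ model of [4], applied to the values (1).

**Assumption 1.** The learner knows vectors $\phi_h(s,a),\psi_h(s)\in\mathbb R^d$ of norm at most 1. There are unknown vectors $w_h^*,\theta_h^*$ of norm at most $B$ such that, for all $h,s,a$,

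$$Q_h^*(s,a)=\langle\phi_h(s,a),w_h^*\rangle,\qquad V_h^*(s)=\langle\psi_h(s),\theta_h^*\rangle .$$

Since values can be as large as $H$, we take $B\ge H$. We also take $\epsilon\in(0,1]$. Let $N^*$ be the least number of episodes after which some online learner outputs an $\epsilon$-optimal policy with probability at least $2/3$, on every instance satisfying Assumption 1. Our bounds depend on

$$\kappa=\min\Big\{k\in\{1,2,\dots\}:\ \big(|\beta|B/k\big)^k\le\epsilon/B\Big\}.\tag{3}$$

Up to a constant factor, $\kappa$ is the Taylor degree needed to approximate $u$ within $\epsilon$ on $[-B,B]$. We always have $\kappa\ge|\beta|B$, and $\kappa=1$ at $\beta=0$. If $|\beta|B\ge\log(B/\epsilon)>0$, then $\kappa\le\lceil e|\beta|B\rceil$.

## 4 Analysis of risk-sensitive RL with linear values

### 4.1 Mechanism of the risk-neutral analysis

A *hypothesis* $f$ specifies functions $Q_h^f$ with values in $[0,H-h+1]$. We put $V_h^f=\max_aQ_h^f(\cdot,a)$ and $V^f_{H+1}=0$, and we let $\pi^f$ be a greedy policy.

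Let $\mathcal F_h$ be the set of pairs $(w,\theta)$, each of norm at most $B$, such that $\langle\phi_h,w\rangle$ takes values in $[0,H-h+1]$ and

$$\max_a\langle\phi_h(s,a),w\rangle=\langle\psi_h(s),\theta\rangle\quad\text{for all }s.$$

Then $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ is a known compact set of hypotheses that contains the true one, $f^*$.

For a trajectory, write $R_h=\sum_{i<h}r_i(s_i,a_i)$ and define the residual

$$\ell^f=\sum_{h=1}^H\Big[u\big(R_h+Q_h^f(s_h,a_h)\big)-u\big(R_{h+1}+V_{h+1}^f(s_{h+1})\big)\Big].\tag{4}$$

It has two properties:

$$\mathbb E_\pi\ell^{f^*}=0\ \text{ for every }\pi,\qquad \mathbb E_{\pi^f}\ell^f=u\big(V_1^f(s_1)\big)-u\big(V_1^{\pi^f}(s_1)\big).\tag{5}$$

The first follows from (2). The second holds because (4) telescopes under $\pi^f$.

Hence an optimistic hypothesis either gives a good policy or is refuted by its own trajectories. At $\beta=0$ the residual is affine in the coefficients. Each refutation then rules out a direction in a space of dimension $O(Hd)$, so few refutations can occur.

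### 4.2 Effect of the exponential Bellman equation

For $\beta\ne0$, the residual contains all powers of the coefficients. Truncation at degree $O(\kappa)$ leaves $d^{O(\kappa)}$ directions per step. We explain informally why a learner cannot avoid them.

Suppose that a state has value $\mu+\rho t$, where $t=1$ under one hypothesis and $t$ is tiny under all others. Then $v=t-t^2$ is tiny under every hypothesis. Except under the special one, $t$ can be recovered from $v$:

$$t=\tau(v),\qquad \tau(v)=\tfrac12\big(1-\sqrt{1-4v}\big).\tag{6}$$

We construct a lottery over successor values $\mu+g(v)$ such that $\mathbb E\,u(\mu+g(v))$ matches the Taylor series of $u(\mu+\rho\tau(v))$ to order $k$. This single transition satisfies (2) almost exactly for all hypotheses but one. Observing it therefore refutes only that one. The successor values vary very little across hypotheses, so the construction can be repeated with a high probability of termination.

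For linear $u$, the polynomials $g$ would need degree $k$, and the features would have to contain $k$-th powers. For exponential $u$, quadratic $g$ suffices, because the utility supplies the higher powers.

## 5 Algorithms

### 5.1 Overview of the online algorithm

Algorithm 1 performs optimistic elimination with the residual (4). The input $D$ bounds the approximate rank of the residuals.

**Algorithm 1 (RS-Elim).** The input is a compact hypothesis set $\mathcal G$, an integer $D$, an accuracy $\epsilon$ and a failure probability $\delta$. Set

$$M=H^2e^{|\beta|H},\qquad \epsilon_0=\tfrac12\epsilon e^{-|\beta|H},\qquad T=\big\lceil50D\log(2DM/\epsilon_0)\big\rceil,$$

$$\alpha=\epsilon_0/(8\sqrt T),\qquad m=\big\lceil2M^2\alpha^{-2}\log(4T/\delta)\big\rceil .$$

For phases $i=1,\dots,T$:

1. Choose $f_i\in\mathcal G$ maximizing $V_1^f(s_1)$.
2. Run $\pi^{f_i}$ for $m$ episodes. Let $\Gamma_i(f)$ be the average of $\ell^f$ over them.
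3. If $\Gamma_i(f_i)\le\epsilon_0$, return the policy $\pi^{f_i}$ and the value $V_1^{f_i}(s_1)$.
4. Replace $\mathcal G$ by $\{f\in\mathcal G:|\Gamma_i(f)|\le\alpha\}$.

If $\mathcal G$ becomes empty or the loop ends, return anything.

### 5.2 Linearization by resets

If all surviving hypotheses are within $\Delta$ of the truth, the residual is affine up to an error of order $\Delta^2$. Algorithm 1 can then estimate a value at an earlier step to accuracy much smaller than $\Delta$, with $D=O(Hd)$. Resets let us maintain this situation while moving backward from step $H$.

**Algorithm 2 (RS-Reset).** For a small absolute constant $c$, set

$$\Xi=dHe^{|\beta|H},\qquad\Delta=c\,\epsilon\,\Xi^{-4},\qquad\epsilon'=\frac{\Delta}{4d},\qquad n_0=(Hd+1)\big(1+Hd\log_2(B/\epsilon')\big).$$

Every call to Algorithm 1 uses $D=2Hd+2$, accuracy $\epsilon'$ and failure probability $\delta/n_0$.

For each $h$, keep a basis $b_{h,1},\dots,b_{h,d}$ of $\mathbb R^d$, initially $\epsilon'/B$ times the standard basis. Call $s\in\mathcal S_h$ *covered* if, for every $a$, the coordinates of $\phi_h(s,a)$ in this basis lie in $[-2,2]$.

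1. For $h=H,\dots,1$:
   - If $b_{h,i}$ is an initial vector, set $q_{h,i}=0$.
   - Otherwise $b_{h,i}=\phi_h(s,a)$ for a visited state $s$. Run Algorithm 1 on the MDP that starts by playing $a$ at $s$. Use the hypotheses $[0,H-h+1]\times\mathcal F'_{h+1}\times\dots\times\mathcal F'_H$, where the first factor is the value of $(s,a)$. Let $q_{h,i}$ be the returned value.
   - Set $\mathcal F_h'=\{(w,\theta)\in\mathcal F_h:|\langle b_{h,i},w\rangle-q_{h,i}|\le\epsilon'\text{ for all }i\}$.
2. Run Algorithm 1 from $s_1$ on $\mathcal F'_1\times\dots\times\mathcal F'_H$, and output its policy.

Whenever a phase of any call visits an uncovered state, take a feature of that state with a coordinate outside $[-2,2]$. Substitute it for the corresponding basis vector and restart from line 1.

## 6 Main results

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $0<|\beta|\le1$, $\epsilon\le1/20$ and $d\ge(B/\epsilon)^C$. Let $k_0\le\kappa$ be a positive integer such that

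$$H\ge Ck_0\Big\lceil\frac{k_0\log d}{\log A}\Big\rceil .$$

For every online learner using $K\le d^{ck_0}$ episodes, there is an MDP satisfying Assumption 1 on which, with probability at least $0.9$, every policy played or output has suboptimality at least $3\epsilon$. On this event $\mathrm{Regret}(K)\ge3\epsilon K$. The rewards of the MDP are known, and its returns lie in $[0,1]$.

**Theorem 2.** Let Assumption 1 hold, with any $\beta\in\mathbb R$, and put $D=2H\binom{d+8\kappa}{8\kappa}$. With probability at least $1-\delta$, Algorithm 1 with $\mathcal G=\mathcal F$ returns an $\epsilon$-optimal policy. The number of episodes is

$$O\Big(\frac{D^2H^4e^{4|\beta|H}}{\epsilon^2}\,\log^3\frac{2DHe^{|\beta|H}}{\epsilon\delta}\Big).$$

**Theorem 3.** Let Assumption 1 hold, with any $\beta\in\mathbb R$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-optimal policy. The number of sampled transitions is at most

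$$e^{O(|\beta|H)}\,\mathrm{poly}\Big(d,H,\log\frac{2B}{\epsilon\delta}\Big)\,\epsilon^{-2}.$$

The proofs are in Appendices A, B and C. Since $|\beta|H\le\kappa$, the first two theorems give the following characterization.

**Corollary.** Let $0<|\beta|\le1$, $\epsilon\le1/20$, $d\ge(B/\epsilon)^C$ and $H\ge C\kappa^2\log d$. Then, for every $A\ge2$,

$$d^{\,c\kappa}\le N^*\le d^{\,C\kappa}.$$

Three special cases show how this differs from the tabular bounds of [5, 7].

- **Very weak risk sensitivity can cause exponential hardness.** Take $A=2$, $\epsilon=1/20$, $|\beta|=H^{-2}$, $B=H^3$ and $d=\lceil(20H^3)^C\rceil$. Theorem 1 with $k_0$ of order $\sqrt{H/\log H}$ gives $N^*\ge\exp(\Omega(\sqrt{H\log H}))=\exp(d^{\Omega(1)})$. Here $e^{|\beta|H^2}=e$. Polynomially many samples suffice with resets, or at $\beta=0$.
- **The dimension becomes the base of the exponential.** Take $B=H$ large, $d\ge(H/\epsilon)^C$ and $\log(H/\epsilon)\le|\beta|H\le H$. With $\epsilon\le 1/20$ and no restriction on $A$, we get $N^*=d^{\Theta(|\beta|H)}$.
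- **Small coefficients do not restore a polynomial bound.** If $|\beta|B=1$, the exponent $\kappa$ has order $\log(B/\epsilon)/\log\log(B/\epsilon)$.

Suppose instead that $e^{\beta Q^*}$ and $e^{\beta V^*}$ are linear in the features. Then (4) is affine in the coefficients, and Algorithm 1 works with $D=2Hd+1$. The exponential transformation of [7] thus also identifies a scale on which linear approximation is tractable.

Our last result treats general utilities. Let $u\in C^\infty[0,1]$ satisfy $u'>0$. Consider MDPs that pay a reward only at step $H$, with values defined by (1).

**Theorem 4.** Under Assumption 1, $N^*$ is bounded by a polynomial in $(d,H,B,1/\epsilon)$ if and only if $u$ is a polynomial. The positive direction holds uniformly in $A$, and the negative direction holds for $A=2$.

The proof is in Appendix D. Paying $u(r_H)$ in place of $r_H$ gives a risk-neutral MDP with $Q_h^*=u(\langle\phi_h,w_h^*\rangle)$ and $V_h^*=u(\langle\psi_h,\theta_h^*\rangle)$. So the guarantee of [4] does not extend to the logistic link, even when all the inner products lie in $[0,1]$.

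Two limitations remain. The constants in the exponents are far apart, and the lower bound needs $d$ to exceed a large fixed power of $B/\epsilon$. Also, our algorithms are not computationally efficient. The linear $Q^*/V^*$ model is known to be computationally hard already at $\beta=0$ [12].

## References

1. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
2. V. Borkar. Q-learning for risk-sensitive control. *Math. Oper. Res.*, 2002.
3. Y. Chen, X. Zhang, S. Wang and L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159.
4. S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. *ICML*, 2021.
5. A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.
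6. Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. *NeurIPS*, 2020.
7. Y. Fei, Z. Yang, Y. Chen and Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. arXiv:2111.03947.
8. Y. Fei, Z. Yang and Z. Wang. Risk-sensitive reinforcement learning with function approximation: a debiasing approach. *ICML*, 2021.
9. R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
10. D. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE TAC*, 1973.
11. N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
12. D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
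13. G. Li, Y. Chen, Y. Chi, Y. Gu and Y. Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. arXiv:2105.08024.
14. J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.
15. Y. Wang, R. Wang and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.
16. G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374.
17. G. Weisz, C. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. arXiv:2110.02195.
18. D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić and C. Szepesvári. Efficient local planning with linear function approximation. arXiv:2108.05533.
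19. D. Zhang, B. Lyu, S. Qiu, M. Kolar and T. Zhang. Pessimism meets risk: risk-sensitive offline reinforcement learning. arXiv:2407.07631.

# Appendices

## A Proof of Theorem 1

In this appendix rewards are paid only at step $H$. For any smooth $u$ on $[0,1]$ with $u'>0$, the optimal values then satisfy $u(Q_h^*)=\mathbb E\,u(V^*_{h+1})$ for $h<H$. The next proposition turns a suitable lottery into a hard family of MDPs.

**Proposition 1.** Let $k,p,L$ be positive integers, $G\ge1$, $\epsilon>0$ and $\mu_0\in[10\epsilon,1-10\epsilon]$, with $L\ge\max\{k,1000G/\epsilon\}$. Suppose that whenever $|\mu-\mu_0|\le\epsilon$ and $0<\rho\le4\epsilon$, there is a finitely supported random polynomial $g(v)=\sum_{j=1}^pg_jv^j$ such that:

- (a) $|g_j|\le G/(p\,6^j)$ for all $j$;
- (b) $\mathbb P(g\ne0)\le\rho/(4\epsilon)$;
- (c) $\big|\mathbb E\,u(\mu+g(t-t^2))-u(\mu+\rho t)\big|\le\epsilon L^{-k}\min u'$ for all $t\in[0,L^{-3}]$.

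Put $n=\lceil k\log_2L\rceil$ and $J=\lceil n/\lfloor\log_2A\rfloor\rceil$, and let $H\ge10kJ$. Then there is a family of MDPs with common states, rewards and features that satisfies Assumption 1, in dimension $L^{40p}$ and with coefficient norms at most $G+2$.

For every online learner using $K\le L^{k/2}$ episodes, some member of the family has the following property. With probability at least $0.9$, every policy played or output has suboptimality at least $3\epsilon$.

*Proof of Theorem 1.* Let $C_1=10^5$, and set

$$k=\max\Big\{1,\Big\lfloor\frac{k_0-1}{2C_1}\Big\rfloor\Big\}\ge\frac{k_0}{4C_1},\qquad\gamma=\min\Big\{1,\frac{|\beta|B}{C_1k}\Big\}.$$

We first check that $4\epsilon|\beta|\le\gamma^k$. This is clear if $\gamma=1$. If $\gamma<1$ and $k=1$, it follows from $B\ge H\ge C\ge C_1$. Otherwise $2C_1k<\kappa$, so (3) gives $\epsilon/B<(\gamma/2)^{2C_1k}$. Then

$$4\epsilon|\beta|=4C_1k\gamma\cdot\frac\epsilon B\le4C_1k\,4^{-C_1k}\gamma^k\le\gamma^k .$$

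Apply Proposition 1 with $p=2$, $G=B/3$, $\mu_0=1/2$, $L=\lfloor d^{1/80}\rfloor$, and the lottery of Lemma 1 below. For large $C$, we have $L\ge1000B/\epsilon\ge k$ and $H\ge10kJ$.

Condition (b) is part of Lemma 1. Since $\gamma k/|\beta|\le B/C_1$, the lemma gives $|g_1|\le G/12$ and $|g_2|\le G/72$, which is (a). The left side of (c) is at most

$$\frac{e\gamma}{|\beta|}(300L^{-3})^{k+1}\le\frac{eB}{C_1}L^{-2k-2}\le\frac{\epsilon L^{-k}}e .$$

This proves (c), because $u'\ge1/e$ on $[0,1]$.

Finally, $L^{80}\le d$, $G+2\le B$ and $L^{k/2}\ge d^{ck_0}$. Padding the features with zeros completes the proof. ∎

### A.1 Proof of Proposition 1

Set $\eta=L^{-5}$, $\omega=G\eta$ and $\zeta=L^{-k}$. Note that $n\le L^2$ and $L\ge20000$. Let $\nu$ be the function of Lemma 2 below. It is nondecreasing on $\{\pm1\}^n$, equals 1 at $\mathbf 1$, and lies in $[0,\eta]$ elsewhere.

We build an MDP $\mathcal M_x$ for each $x\in\{\pm1\}^n$. Every state carries a *label*, which is a known function of $x$. We will show that the label is the optimal value of the state in $\mathcal M_x$.

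**Step 1: building blocks.** A *payment state* $[\mu]$ is absorbing and pays $\mu$ at step $H$. Its label is the constant $\mu$. All other states record the history of the episode and pay nothing.

Call a function $F(y,x)$ *truthful* if replacing any coordinate $y_i$ by $x_i$ never decreases it. In a *guessing stage* for a truthful $F$, the agent writes down $y\in\{\pm1\}^n$ in $J$ deterministic steps. Each action fixes the next block of at most $\lfloor\log_2A\rfloor$ coordinates, and surplus actions are duplicates. The state with prefix $y_{1:j}$ has label

$$x\mapsto F\big((y_{1:j},x_{j+1:n}),\,x\big).$$

By truthfulness, for $j<n$ this label is the pointwise maximum of the labels of the successors. The stage starts with label $F(x,x)$. The state with the complete guess $y$ has label $F(y,x)$ and begins the next stage.

**Step 2: the MDP.** There are $k+2$ rounds. Every round after the first starts with a label $W$ satisfying $\max W-\min W\le\omega$, and has three stages.

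*(i) First guess.* The agent guesses $y$ for

$$F(y,x)=W(y)-\omega\,\mathrm{dist}(y,x).$$

This function is truthful, and $F(x,x)=W(x)$. The final label is $\mu+U(x)$, where

$$\mu=W(y)-2n\omega,\qquad U(x)=\omega\big(2n-\mathrm{dist}(y,x)\big)\in[n\omega,2n\omega].$$

It is affine in $x$, so the complexity of the labels does not grow from round to round.

*(ii) Second guess.* The agent guesses $z$ for

$$F(z,x)=\mu+U(x)\,\nu(z\circ x).$$

This function is truthful because $U\ge0$ and $\nu$ is nondecreasing, and $F(x,x)=\mu+U(x)$. The final label is $\mu+\rho\,t(x)$, where

$$\rho=U(z),\qquad t(x)=U(x)\,\nu(z\circ x)/U(z).$$

Thus $t(z)=1$, and $0\le t(x)\le2\eta\le L^{-3}$ for $x\ne z$.

Round 1 starts at $s_1$ with stage (ii), using $\mu=\mu_0$ and $U\equiv4\epsilon$.

*(iii) Lottery.* This is a single step in which the action is ignored. If $x=z$, or if the round is the last one, the next state is $[\mu+\rho t(x)]$. Otherwise:

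- With probability $1-\zeta$, draw $g$ from the law for $(\mu,\rho)$, which does not depend on $x$. If $g=0$, move to $[\mu]$. If $g\ne0$, start the next round with $W=\mu+g(t-t^2)$.
- With probability $\zeta$, move to $[\mu_x]$, where $\mu_x$ solves

$$\zeta\,u(\mu_x)+(1-\zeta)\,\mathbb E\,u\big(\mu+g(t(x)-t(x)^2)\big)=u\big(\mu+\rho t(x)\big).\tag{7}$$

We check that the construction is well defined. The function $v=t-t^2$ lies in $[0,2\eta]$ on the whole cube, including at $z$. By (a), $|g(v)|\le Gv/6\le\omega/3$. So the new label $W$ has oscillation at most $\omega$.

Each round changes $\mu$ by at most $(2n+1)\omega$. Hence

$$|\mu-\mu_0|\le(k+1)(2n+1)\omega\le6G/L^2\le\epsilon .$$

After round 1 we have $\rho\le2n\omega\le4\epsilon/L$. The required lotteries therefore exist, and in those rounds (b) gives

$$\mathbb P(g\ne0)\le1/L.\tag{8}$$

By (c), equation (7) asks $u(\mu_x)$ to differ from $u(\mu+\rho t(x))$ by at most $\epsilon\min u'$. It thus has a solution within $\epsilon$ of $\mu+\rho t(x)$. All payments lie within $6\epsilon$ of $\mu_0$, hence in $[0,1]$.

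The rounds take at most $(k+2)(2J+1)<H$ steps. Only finitely many states arise over all $x$, and we include all of them in every $\mathcal M_x$.

**Step 3: optimal values.** By backward induction, the optimal value of every state of $\mathcal M_x$, reachable or not, is its label at $x$. This is immediate for payment states. It follows from Step 1 for guessing states. For lottery states it follows from (7) or from the direct payment.

At a guessing step, $Q_h^*(s,a)$ is the label of the successor. At all other steps it is the label of $s$.

**Step 4: features.** Say that a family of functions of $x$ has *size* $(d',B')$ if there is a map $x\mapsto\theta(x)\in\mathbb R^{d'}$ with $\|\theta(x)\|\le B'$ such that every member equals $\langle\psi,\theta(x)\rangle$ for some $\|\psi\|\le1$. By Step 3, it suffices to show that the labels at each step have size $(L^{40p},G+2)$.

Take two families of sizes $(d_1,B_1)$ and $(d_2,B_2)$. Their products have size $(d_1d_2,B_1B_2)$, by tensoring. Their sums have size $(d_1+d_2,B_1+B_2)$. To see this, put $\lambda_i=B_i/(B_1+B_2)$ and concatenate the vectors $\sqrt{\lambda_i}\,\psi_i$ and the vectors $\theta_i/\sqrt{\lambda_i}$.

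For $I\subseteq[n]$, let $x^I$ be $x$ with the coordinates outside $I$ set to 1. Let $f=\sum_{l=1}^{d'}a_l\chi_l$ be a combination of characters with $a_l\ge0$ and $\sum_la_l=B'$. Then

$$f(y\circ x^I)=\sum_l\Big(\sqrt{a_l/B'}\,\chi_l(y)\Big)\Big(\sqrt{a_lB'}\,\chi_l(x^I)\Big).$$

For fixed $I$, the family obtained by varying $y$ therefore has size $(d',B')$. This covers the substitution of a guessed prefix for the first $j$ coordinates of $x$. At a given step, all non-payment states have the same round, stage and prefix length.

It follows that, at each step, the factors involving $\nu$ have size $(19L^{16},1)$. The factors $U/\rho$ have size $(n+1,2)$, because $2n-\mathrm{dist}(y,x)=\frac{3n}2+\frac12\sum_iy_ix_i$ and $\rho\ge n\omega$. In round 1 they are constant.

So $t$ has size $(L^{19},2)$, and $v=t-t^2$ has size $(L^{39},6)$. By (a), $g(v)$ has size $(pL^{39p},G)$. These bounds hold with or without a substituted prefix.

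A label in stage (i) is the sum of a constant in $[0,1]$, a term $g(v)$, and a distance term of size $(n+1,1)$. A label in stage (ii) or (iii) is the sum of a constant in $[0,1]$ and a term $U\nu$ of size $(L^{19},1)$. Payment labels are constants. In all cases the size is at most $(L^{40p},G+2)$.

**Step 5: information.** Draw $x$ uniformly. Run the learner for $K$ episodes, and then run its output policy once. Call a lottery step *revealing* if $z=x$, if the branch of probability $\zeta$ is taken, or if the round is the last one.

Consider a reference process that ignores the test $z=x$ and halts at the other two kinds of revealing step. It is independent of $x$. It can be coupled with the true process so that the two agree until the first revealing step.

The reference process has at most $(K+1)(k+2)$ lottery steps. Each has $z=x$ with probability at most $2^{-n}\le L^{-k}$, and takes the rare branch with probability at most $L^{-k}$. To reach the last round, an episode must draw $g\ne0$ in rounds $2,\dots,k+1$. By (8), this has probability at most $L^{-k}$.

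The probability of any revealing step is therefore at most

$$(K+1)(2k+5)L^{-k}\le14kL^{-k/2}\le0.1 .$$

Some fixed $x$ satisfies the same bound. If no step is revealing, then every policy that was run guesses $z\ne x$ in round 1. By Step 3, such a policy has value at most $\mu_0+4\epsilon\eta$, whereas $V_1^*(s_1)=\mu_0+4\epsilon$. ∎

### A.2 Auxiliary lemmas

We use standard facts about the probabilists' Hermite polynomials. They satisfy

$$e^{\xi s-s^2/2}=\sum_{j\ge0}\mathrm{He}_j(\xi)\frac{s^j}{j!},\qquad\mathrm{He}_{j+1}(\xi)=\xi\,\mathrm{He}_j(\xi)-j\,\mathrm{He}_{j-1}(\xi).$$

Gauss–Hermite quadrature with $k+1$ nodes has nodes $|\xi_i|\le2\sqrt k$ and weights $\lambda_i>0$ such that

$$\sum_i\lambda_i\,\mathrm{He}_j(\xi_i)\,\mathrm{He}_l(\xi_i)=j!\,\mathbb I\{j=l\}\qquad(0\le j,l\le k).\tag{9}$$

**Lemma 1.** Let $\beta\ne0$, $k\ge1$, $\gamma\in(0,1]$ and $0<\rho\le4\epsilon$, and assume $4\epsilon|\beta|\le\gamma^k$. There is a finitely supported random polynomial $g(v)=g_1v+g_2v^2$ with

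$$\mathbb P(g\ne0)=\frac\rho{4\epsilon},\qquad|g_1|\le\frac{48\gamma k}{|\beta|},\qquad|g_2|\le\frac{288\gamma k}{|\beta|},$$

such that

$$\big|\mathbb E\,e^{\beta g(t-t^2)}-e^{\beta\rho t}\big|\le\gamma(300t)^{k+1}\qquad\text{for }0\le t\le\tfrac1{100}.$$

*Proof.* The function $\tau$ in (6) has nonnegative Taylor coefficients and $\tau(1/4)=1/2$. So $|\tau|\le1/2$ on the complex disc $|v|<1/4$. Since $|\beta|\rho\le1$, we have $|e^{\beta\rho\tau}-1|\le|\beta|\rho$ on that disc.

Put $q=\rho/(4\epsilon)$ and write

$$e^{\beta\rho\tau(v)}=1+q\sum_{j\ge1}a_jv^j .$$

Cauchy's estimate gives $|a_j|\le4^j\cdot4\epsilon|\beta|\le4^j\gamma^k$.

Let $\sigma=24\gamma\sqrt k$ and define

$$\lambda_i'=\lambda_i\Big(1+\sum_{j=1}^ka_j\sigma^{-j}\,\mathrm{He}_j(\xi_i)\Big).$$

The recurrence gives $|\mathrm{He}_j(\xi_i)|\le(3\sqrt k)^j$ for $j\le k$, by induction. The $j$-th term of the sum is thus at most $2^{-j}$ in absolute value, so $\lambda_i'>0$. By (9), $\sum_i\lambda_i'=1$.

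Let $g=0$ with probability $1-q$. With probability $q\lambda_i'$, let

$$\beta g(v)=\sigma\xi_iv-\sigma^2v^2/2 .$$

The bounds on $g_1$ and $g_2$ follow. By the generating function and (9), the coefficient of $v^j$ in $\mathbb E\,e^{\beta g(v)}$ is $qa_j$ for $1\le j\le k$. Hence

$$\Psi(v)=\mathbb E\,e^{\beta g(v)}-e^{\beta\rho\tau(v)}$$

has a zero of order at least $k+1$ at the origin.

On the circle $|v|=1/100$ we have $|\beta g(v)|\le\gamma k$. Therefore

$$|\Psi(v)|\le(e^{\gamma k}-1)+|\beta|\rho\le\gamma(e^k-1)+\gamma=\gamma e^k .$$

The maximum principle, applied to $\Psi(v)/v^{k+1}$, gives $|\Psi(v)|\le\gamma(300|v|)^{k+1}$ inside the circle. Now take $v=t-t^2\le t$, for which $\tau(v)=t$. ∎

The next lemma makes a small-bias average of characters [14] monotone.

**Lemma 2.** For $n\ge1$ and $\eta\in(0,1)$, there is a coordinatewise nondecreasing function $\nu$ on $\{\pm1\}^n$ with $\nu(\mathbf 1)=1$ and $0\le\nu\le\eta$ elsewhere. It is a convex combination of at most $19n^3/\eta^2$ characters.

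*Proof.* Let $a=\eta/(2n)$, and let $\bar\chi$ be the average of $\lceil4n/a^2\rceil$ independent uniform characters. For $x\ne\mathbf 1$, Hoeffding's inequality gives $\mathbb P(|\bar\chi(x)|>a)\le2e^{-2n}$. By a union bound, some choice has $|\bar\chi(x)|\le a$ for all $x\ne\mathbf 1$. Put

$$\tilde\nu(x)=\bar\chi(x)+a+a\sum_i(1+x_i).$$

Raising a coordinate adds $2a$ to the last term and lowers $\bar\chi$ by at most $2a$. So $\tilde\nu$ is nondecreasing. Away from $\mathbf 1$ it lies in $[0,2an]=[0,\eta]$. Its coefficients are nonnegative and sum to $\tilde\nu(\mathbf 1)\ge1$. Take $\nu=\tilde\nu/\tilde\nu(\mathbf 1)$. ∎

## B Proof of Theorem 2

For a matrix $Y$, let $\gamma_2(Y)$ be the minimum of $\max_i\|x_i\|\cdot\max_j\|y_j\|$ over all factorizations $Y_{ij}=\langle x_i,y_j\rangle$. This is the usual factorization norm, and it bounds every $|Y_{ij}|$.

**Proposition 2.** Suppose that $f^*\in\mathcal G$ in Algorithm 1. With probability at least $1-\delta$, the set $\mathcal G$ never becomes empty and both statements below hold.

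1. If line 3 returns $f_i$, then its policy is $\epsilon$-optimal and its value is within $\epsilon$ of $V_1^*(s_1)$.
2. If all $T$ phases end without a return, then the matrix $\Gamma=(\Gamma_i(f_j))_{i,j\in[T]}$ has no decomposition

$$\Gamma=X+Y+Z,\qquad\mathrm{rank}\,X\le D,\qquad\gamma_2(Y)\le\epsilon_0/4,\qquad\max_{i,j}|Z_{ij}|\le\alpha.\tag{10}$$

*Proof of Theorem 2.* We show that a decomposition (10) always exists. Put $b=|\beta|B$ and $k=8\kappa$. Expand each of the $2H$ terms of (4) as

$$u(R+x)=u(R)+e^{\beta R}\sum_{l\ge1}\frac{\beta^{l-1}x^l}{l!},$$

where $x$ is $\langle\phi_h,w_h\rangle$ or $\langle\psi_{h+1},\theta_{h+1}\rangle$, and $x=0$ in the last term. Let $X$ collect the terms of degree at most $k$, let $Y$ collect the rest, and let $Z=0$.

Each row of $X$ is a sum of polynomials of degree at most $k$, each in one of the $2H$ coefficient vectors. Hence $\mathrm{rank}\,X\le D$.

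Next, $\langle\phi,w\rangle^l=\langle\phi^{\otimes l},w^{\otimes l}\rangle$. Any average of the vectors $e^{\beta R}\phi^{\otimes l}$ has norm at most $e^{|\beta|H}\le e^b$. By the triangle inequality,

$$\gamma_2(Y)\le2He^bB\sum_{l>k}\frac{b^{l-1}}{l!}\le2HBe^{2b}\Big(\frac{eb}k\Big)^k\le2HBe^{2b}e^{-8\kappa}\Big(\frac\epsilon B\Big)^8 .$$

The last step uses (3) and $e/8\le1/e$. Since $H\le B$ and $\kappa\ge\max\{1,b\}$, the right side is at most $\epsilon e^{-b}/8\le\epsilon_0/4$.

By Proposition 2, the algorithm returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses at most $Tm$ episodes, which is the stated bound. ∎

### B.1 Proof of Proposition 2

We have $|\ell^f|\le M$. Apply Hoeffding's inequality conditionally on the past, and take a union bound over the phases. With probability at least $1-\delta$, both $\Gamma_i(f^*)$ and $\Gamma_i(f_i)$ are within $\alpha$ of their means in every phase. We work on this event.

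By (5), $f^*$ is never removed, so $V_1^{f_i}(s_1)\ge V_1^*(s_1)$. If $f_i$ is returned, (5) also gives

$$u\big(V_1^{f_i}(s_1)\big)-u\big(V_1^{\pi^{f_i}}(s_1)\big)\le\epsilon_0+\alpha\le\epsilon e^{-|\beta|H}.$$

Since $u'\ge e^{-|\beta|H}$ on $[0,H]$, the first statement follows.

For the second, suppose that no phase returns and that (10) holds. Then $\Gamma_{jj}>\epsilon_0$, and $|\Gamma_{ij}|\le\alpha$ for $i<j$. Also $|X_{ij}|\le2M$.

Choose a basis of maximal volume among the columns of $X$. By Cramer's rule, every column has coordinates in $[-1,1]$ in this basis. Setting $\bar M=2DM/\epsilon_0$, we can therefore write

$$X_{ij}/\epsilon_0=\langle x_i,y_j\rangle,\qquad x_i,y_j\in\mathbb R^D,\qquad\|x_i\|\le\bar M,\qquad\|y_j\|\le1.$$

Similarly, $Y_{ij}/\epsilon_0=\langle x_i',y_j'\rangle$ with $\|x_i'\|\le1/4$ and $\|y_j'\|\le1$.

Put $\bar x_i=(x_i,x_i')$, $\bar y_j=(y_j,y_j')$ and $\Lambda_j=I+\sum_{i<j}\bar x_i\bar x_i^\top$. Then

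$$\langle\bar x_j,\bar y_j\rangle\ge\frac78,\qquad\bar y_j^\top\Lambda_j\bar y_j\le2+T\Big(\frac{2\alpha}{\epsilon_0}\Big)^2=\frac{33}{16}.$$

By the Cauchy–Schwarz inequality, $\bar x_j^\top\Lambda_j^{-1}\bar x_j\ge1/3$. Hence $\det\Lambda_{T+1}\ge(4/3)^T$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Bounding each block through its trace, with $z=T/D$, gives

$$(4/3)^T\le(1+z\bar M^2)^D\,e^{T/16}.$$

Since $\log(4/3)-1/16>1/5$, we obtain

$$z\le5\log(1+z)+10\log\bar M\le z/2+7.5+10\log\bar M .$$

Thus $z\le15+20\log\bar M<50\log\bar M$, because $\bar M\ge4$. This contradicts the choice of $T$. ∎

## C Proof of Theorem 3

The absolute determinant of each basis starts at $(\epsilon'/B)^d$. It never exceeds 1, and it more than doubles at each substitution. So there are at most $Hd\log_2(B/\epsilon')$ restarts and at most $n_0$ calls to Algorithm 1. With probability at least $1-\delta$, the conclusions of Proposition 2 hold for every call whose hypothesis set contains the truth. We work on this event.

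Within each pass, we prove by backward induction that

$$|q_{h,i}-\langle b_{h,i},w_h^*\rangle|\le\epsilon'\qquad\text{for all }i.\tag{11}$$

For an initial basis vector, (11) follows from $\|w_h^*\|\le B$. For any other basis vector, consider its call and assume (11) at all later steps $j$. Then each $\mathcal F'_j$ contains the true coefficients. At a covered state of step $j$, every hypothesis of the call satisfies

$$|Q_j^f(s,a)-Q_j^*(s,a)|\le2d\cdot2\epsilon'=\Delta\qquad\text{for all }a.$$

Taking maxima over $a$ gives $|V_j^f(s)-V_j^*(s)|\le\Delta$.

Suppose that the call is not interrupted, so that all the states it visits are covered. In the analysis, expand each term of (4) except the first to first order about the true value. The first term depends only on $f$, and the linearized terms are affine in the coefficients. Together they form a matrix $X$ of rank at most $2Hd+2$.

Since $|u''|\le|\beta|e^{|\beta|H}$ on $[0,H]$, the remainder $Z$ has entries of absolute value at most

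$$H|\beta|e^{|\beta|H}\Delta^2\le e^{2|\beta|H}\Delta^2 .$$

In this call, $\alpha=\Delta e^{-|\beta|H}/(64d\sqrt T)$ and $T=O(Hd\log(\Xi/\Delta))$. Therefore

$$\frac{\max_{i,j}|Z_{ij}|}\alpha\le64\,d\,e^{3|\beta|H}\sqrt T\,\Delta=O\Big(\Xi^3\Delta\sqrt{\log(\Xi/\Delta)}\Big).$$

This is at most 1 for $\Delta=c\epsilon\Xi^{-4}$ with $c$ small enough. So (10) holds with $Y=0$. By Proposition 2, the call returns a value satisfying (11), which completes the induction.

The same argument applies to the final call, where the first term is linearized as well. Its policy is $\epsilon'$-optimal, hence $\epsilon$-optimal. The total number of transitions is at most $n_0HTm$, which has the stated order. ∎

## D Proof of Theorem 4

**Polynomial utilities.** Let $u$ have degree $p$. Restrict the hypotheses to values in $[0,1]$. Because rewards occur only at step $H$, the residual (4) is well defined and (5) still holds.

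Run Algorithm 1 with $M=H\max u'$, $\epsilon_0=\frac12\epsilon\min u'$ and $D=2H\binom{d+p}p$. The proof of Proposition 2 applies with $\min u'$ in place of $e^{-|\beta|H}$. The matrix $\Gamma$ has rank at most $D$, so (10) holds with $Y=Z=0$. The number of episodes is polynomial.

**Other utilities.** Suppose that $u$ is not a polynomial. Fix $p\ge3$ and put $k=p(p-1)-1$. We verify the conditions of Proposition 1 for all large $L$, with $\mu_0$, $G$ and $\epsilon$ depending only on $u$ and $p$.

The derivative $u^{(k)}$ is nonzero on some open interval. By Rolle's theorem, each lower derivative has finitely many zeros there. So there is $\mu_0\in(0,1)$ with $u^{(j)}(\mu_0)\ne0$ for all $j\in[k]$.

For a smooth function $g$ with $g(0)=0$, let $\mathcal J_\mu(g)\in\mathbb R^k$ list the Taylor coefficients of $u(\mu+g(v))$ of orders $1,\dots,k$ at $v=0$. Let $\mathcal P$ be the set of polynomials of degree at most $p$ that vanish at 0.

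We claim that 0 is interior to the convex hull of $\{\mathcal J_{\mu_0}(g):g\in\mathcal P\}$. If not, some $a\ne0$ satisfies $\langle a,\mathcal J_{\mu_0}(g)\rangle\ge0$ for all $g\in\mathcal P$. Let $j$ be the largest index with $a_j\ne0$. Replacing $g(v)$ by $g(\lambda v)$ and letting $\lambda\to\infty$ shows that

$$a_j\,\mathcal J_{\mu_0}(g)_j\ge0\qquad\text{for all }g\in\mathcal P.\tag{12}$$

Since $j<p(p-1)$, some $l\in\{p-1,p\}$ does not divide $j$. Write $j=il+l'$ with $1\le l'<l$, and take $g_s(v)=v^l+sv^{l'}$. Then $\mathcal J_{\mu_0}(g_s)_j$ vanishes at $s=0$. Its derivative in $s$ at 0 is the coefficient of $v^{il}$ in $u'(\mu_0+v^l)$, which is $u^{(i+1)}(\mu_0)/i!\ne0$. So it changes sign, contradicting (12). This proves the claim.

Consequently, 0 is interior to the convex hull of $\mathcal J_{\mu_0}(\mathcal P_0)$ for some finite $\mathcal P_0\subset\mathcal P$. By continuity, the hull of $\mathcal J_\mu(\mathcal P_0)$ contains a fixed ball about 0 for all $\mu$ near $\mu_0$. Also, $\|\mathcal J_\mu(\rho\tau)\|=O(\rho)$ uniformly for such $\mu$ and for $\rho\le1$.

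Take $\epsilon$ small enough, with $\mu_0\in[10\epsilon,1-10\epsilon]$, and put $q=\rho/(4\epsilon)$. Then $\mathcal J_\mu(\rho\tau)/q$ lies in that ball whenever $|\mu-\mu_0|\le\epsilon$ and $0<\rho\le4\epsilon$. It is therefore the mean of $\mathcal J_\mu$ under some distribution on $\mathcal P_0$. Draw $g$ from this distribution with probability $q$, and set $g=0$ otherwise.

Condition (b) holds by construction, and (a) holds for a large enough $G$. The functions $\mathbb E\,u(\mu+g(v))$ and $u(\mu+\rho\tau(v))$ have the same Taylor coefficients through order $k$. Their difference is thus $O(|v|^{k+1})$, uniformly in $\mu$ and $\rho$. This gives (c) for all large $L$.

With $A=2$, Proposition 1 now provides instances with $d=L^{40p}$, with $H$ and $B$ of order $\log L$, and with fixed $\epsilon$, for which

$$N^*\ge L^{k/2}=d^{\,k/(80p)}.$$

Since $k/p\to\infty$ as $p\to\infty$, no polynomial in $(d,H,B,1/\epsilon)$ bounds $N^*$. ∎
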